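# Minimax density estimation in the convolution structure model with value-dependent contamination

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the convolution structure density model, studied by Lepski and Willer and recently by Cao, every observation is corrupted by noise with the same probability. This paper allows that probability to be an arbitrary known Borel function $\alpha$ of the unobserved value. The noise density $g$ is known, geometrically infinitely divisible and ordinary smooth of order $\beta\le 2$, as are the Laplace, exponential and Linnik densities. On Hölder balls in $\mathbb R^d$, we bound the pointwise risk and the $L^p$ risk on a cube ($1\le p<\infty$) in terms of a local quantity, with constants independent of $\alpha$. Matching lower bounds hold whenever $g*\alpha$ is bounded below around the cube. A data-driven estimator, which needs no knowledge of the smoothness beyond an upper limit, attains the upper bounds with $n/\ln n$ in place of $n$. Three counterexamples show that a condition on the decay of the Fourier transform of $g$ alone is not sufficient.

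**Keywords:** density estimation; generalized deconvolution model; value-dependent contamination; minimax rate; Kato's inequality; adaptivity

**Mathematics Subject Classification:** 62G07, 62G20, 60G51

## 1. Introduction and preliminary

Often only some entries of a sample carry a measurement error, and the statistician is not told which ones. The chance of an error may also depend on the true value. For instance, an instrument may be unreliable in part of its range, or a data provider may add noise mainly to large incomes.

Suppose that $Z_1,\dots,Z_n$ are independent copies of

$$Z=X+\varepsilon Y,\qquad \varepsilon\in\{0,1\},\qquad P\{\varepsilon=1\mid X\}=\alpha(X).\tag{1.1}$$

Here $X$ has an unknown density $f$ on $\mathbb R^d$, the noise $Y$ is independent of $(X,\varepsilon)$ and has a known density $g$, and the *profile* $\alpha:\mathbb R^d\to[0,1]$ is a known Borel function. The density of $Z$ is

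$$Af:=wf+g*(\alpha f),\qquad w:=1-\alpha.\tag{1.2}$$

The profile $\alpha\equiv0$ gives error-free density estimation; see Donoho et al. [7]. The profile $\alpha\equiv1$ gives deconvolution; see Fan [8] and Belomestny and Goldenshluger [2].

Constant profiles $\alpha\in(0,1)$ go back to Hesse [11]. Lepski and Willer [15, 16] obtained lower bounds and adaptive kernel estimators for constant profiles, and data-driven wavelet estimators were given by Liu and Wu [17] and Cao [4]. All these estimators divide by $1-\alpha+\alpha g^{ft}$, where $g^{ft}(\xi):=\int g(x)e^{-i\xi\cdot x}dx$. The resulting index of ill-posedness is $0$ for each $\alpha<1$, and it jumps to the order $\beta$ of the noise at $\alpha=1$.

When $\alpha$ varies, $A$ is not a convolution and this division is unavailable. The equation $Af=h$ changes from the second kind to the first kind where $w$ vanishes. Moreover, the two terms in (1.2) can cancel on a difference of densities, so even identifiability is in doubt.

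We know of no minimax results for non-constant profiles. The closest works treat other forms of inhomogeneity. Delaigle and Meister [5] let the error law depend on the index of the observation. Pensky [19] studied linear inverse problems with spatial singularities. Regression with a degenerate design is analysed in Refs. [1, 9, 21].

In this paper we determine the minimax risks in model (1.1) over Hölder balls, with no regularity assumption on $\alpha$. A maximum principle takes the place of Fourier inversion. Let $\Delta_yg:=g(\cdot+y)-g$, fix $L\ge1$, and put $D_j:=[-L-j,L+j]^d$ and $D:=D_0$. We use the following conditions.

(T1) $g^{ft}=(1+\Psi)^{-1}$, where $e^{-t\Psi}=\mu_t^{ft}$ for the laws $(\mu_t)_{t\ge0}$ of a Lévy process.

(T2) For some $\beta\in(0,2]$, $\ |g^{ft}(\xi)|\gtrsim(1+|\xi|)^{-\beta}$ and $\|\Delta_y^3g\|_1\lesssim|y|^\beta$.

(T3) $g*\alpha\ge c_0>0$ on $D_2$.

We write $a\lesssim b$ or $b\gtrsim a$ if $a\le Cb$, and $a\sim b$ if both $a\lesssim b$ and $b\lesssim a$. The constant $C$ may depend on $g,d,L,c_0$ and the parameters of the class and the loss. **It never depends on $n$, $x$ or otherwise on $\alpha$.**

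Condition (T1) says that $g=\int_0^\infty e^{-t}\mu_t\,dt$. Such laws are called geometrically infinitely divisible [13]. Conditions (T1) and (T2) hold in the following cases.

- The Laplace ($\beta=2$) and Linnik ($\beta<2$) laws, with $g^{ft}(\xi)=(1+|\xi|^\beta)^{-1}$. Here $\mu_t$ is stable, and one integrates $\|\Delta_y^3\mu_t\|_1\lesssim\min\{1,|y|^3t^{-3/\beta}\}$ over $t$.
- The gamma laws on $\mathbb R$ of shape $\beta\le1$, including the exponential law. Here $\Psi(\xi)=(1+i\xi)^\beta-1$ and $\|\Delta_yg\|_1=2\int_0^{|y|}g$.

Condition (T3) is needed only for the lower bounds. If $g>0$ a.e., it holds for every fixed profile that is not a.e. zero, because $g*\alpha$ is then continuous and positive.

For $s>0$ and $\ell:=\lceil s\rceil-1$, let

$$\|v\|_{C^s}:=\max_{|\iota|\le\ell}\|\partial^\iota v\|_\infty+\max_{|\iota|=\ell}\sup_{y\ne z}\frac{|\partial^\iota v(y)-\partial^\iota v(z)|}{|y-z|^{s-\ell}}.$$

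Then $\|v\|_{C^{s'}}\le(d+2)\|v\|_{C^s}$ for $s'\le s$. The Hölder ball $H^s(M)$ consists of the densities $f$ on $\mathbb R^d$ with $\|f\|_{C^s}\le M$. We write $Q(x,\delta):=x+(-\delta,\delta)^d$, and $|S|$ is the Lebesgue measure of $S$.

**Lemma 1.1.** *Let $\|v\|_{C^s}\le1$, $0<\delta\le1$, $Q=Q(x,\delta)$ and $V:=\delta^{-s}v(x+\delta\,\cdot)$.*

*(i) If $S\subset Q$ and $|S|\ge\theta|Q|$ with $\theta>0$, then $\sup_Q|v|\le C_\theta\big(|Q|^{-1}\int_S|v|+\delta^s\big)$.*

*(ii) If $\sup_Q|v|\le\Lambda\delta^s$, then the $C^s$ norm of $V$ on $Q(0,1)$ is $\lesssim1+\Lambda$. Moreover, for $\chi\in C_c^\infty(Q(0,1))$,*

$$\|\chi((\cdot-x)/\delta)\,v\|_{C^s}\lesssim(1+\Lambda)\|\chi\|_{C^s}.$$

*Proof.* Let $P$ be the Taylor polynomial of $V$ at $0$ of degree $\ell$. Then $V-P$ has bounded $C^s$ norm on $Q(0,1)$. Part (ii) follows from the equivalence of norms on polynomials of degree at most $\ell$ and the Leibniz rule.

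A nonzero polynomial vanishes only on a null set. By compactness, there is $c_\theta>0$ such that $|P|\ge c_\theta\sup_{Q(0,1)}|P|$ outside a subset of $Q(0,1)$ of relative measure at most $\theta/2$. This gives (i). □

We denote by $C_*$ the constant $C_\theta$ for $\theta=4^{-d-1}$.

### *1.1. Data-driven estimator and main results*

For real $n\ge2$, let $b_n=b_{n,s}:=n^{-1/(2s+2\beta+d)}$ be the usual deconvolution bandwidth. The rate will be

$$\rho_n(x)=\rho_{n,s}(x):=\sup\Big\{|v(x)|:\ \|v\|_{C^s}\le1,\ \ \operatorname{supp}v\subset Q(x,b_n),\ \ n\int w^2v^2\le1\Big\}.\tag{1.3}$$

Thus $\rho_n(x)$ is the height at $x$ of the tallest smooth bump that is narrower than $b_n$ and undetectable in a regression with design density $w^2$. It depends on $g$ only through $\beta$, and on $\alpha$ only through its values in $Q(x,b_n)$. Corollary 1.1 evaluates it.

The function $\rho_n$ is lower semicontinuous. Taylor's formula at a boundary point of $Q(x,b_n)$ shows that each $v$ in (1.3) satisfies $\|v\|_\infty\lesssim b_n^s$. Using also a bump of width $n^{-1/(2s+d)}$, one finds

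$$n^{-\frac s{2s+d}}\lesssim\rho_n(x)\lesssim n^{-\frac s{2s+2\beta+d}}.\tag{1.4}$$

Our kernels are chosen by optimal recovery, as in Donoho [6]. For $\phi\in L^2(\mathbb R^d)$ and $N>0$, put

$$B_s(x,\phi):=\sup\big\{|v(x)-\langle\phi,Av\rangle|:\ v\in L^1,\ \|v\|_{C^s}\le1\big\},$$

$$r_{N,s}(x)^2:=\min_{\phi\in L^2}\big\{B_s(x,\phi)^2+N^{-1}\|\phi\|_2^2\big\}.\tag{1.5}$$

The objective is lower semicontinuous, strongly convex and finite at $0$, so it has a unique minimizer $\phi_x$. Since $B_s(x,\phi)\le B_s(x',\phi)+C|x-x'|^{\min\{s,1\}}$, the map $x\mapsto\phi_x$ is continuous into $L^2$. We take a jointly measurable version.

Given an odd integer $K$, form $K$ disjoint blocks of $N=\lfloor n/K\rfloor$ observations. Let $\widehat f_s(x)$ be the median of the $K$ block averages of $\phi_x(Z_i)$. This is the median-of-means device of Ref. [18].

**Theorem 1.1.** *Assume (T1) and (T2). Let $s,M>0$ and $1\le p<\infty$, and let $K$ be the smallest odd integer larger than $p$. Then for every Borel profile $\alpha$, every $n\ge2K$ and every $x\in\mathbb R^d$,*

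$$\sup_{f\in H^s(M)}E|\widehat f_s(x)-f(x)|^p\lesssim\rho_n(x)^p.$$

Define the minimax risks, with infima over all estimators, by

$$R_n(x):=\inf_{\widehat f}\sup_{f\in H^s(M)}\big(E|\widehat f(x)-f(x)|^p\big)^{\frac1p},\qquad R_{n,p}:=\inf_{\widehat f}\sup_{f\in H^s(M)}\Big(E\int_D|\widehat f-f|^p\Big)^{\frac1p}.$$

**Theorem 1.2.** *If (T3) holds in addition to the assumptions of Theorem 1.1, then*

$$R_n(x)\sim\rho_n(x)\quad(x\in D)\qquad\text{and}\qquad R_{n,p}\sim\Big(\int_D\rho_n(x)^p\,dx\Big)^{\frac1p}.$$

For unknown $s\in(0,\bar s]$ we use Lepski's method [14], in the form given by Goldenshluger and Nemirovski [10]. Now let $K$ be the smallest odd integer with $K\ge p\ln n$. Put $\mathcal H:=\{j/\ln n:j=1,2,\dots\}\cap(0,\bar s]$. For $s'\in\mathcal H$, let $J_{s'}(x)$ be the closed interval with centre $\widehat f_{s'}(x)$ and radius

$$6\big((d+2)M+1\big)\,r_{N,s'}(x).$$

Select the largest $\widehat s\in\mathcal H$ for which $\bigcap_{s'\le\widehat s}J_{s'}(x)$ is nonempty. The data-driven estimator $\widetilde f_n(x)$ is the midpoint of this intersection, projected onto $[0,M]$.

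**Theorem 1.3.** *Assume (T1) and (T2), and let $0<s\le\bar s$ and $1\le p<\infty$. There is $n_0$ such that for every Borel profile $\alpha$, every $n\ge n_0$ and every $x\in\mathbb R^d$,*

$$\sup_{f\in H^s(M)}E|\widetilde f_n(x)-f(x)|^p\lesssim\rho_{n/\ln n,\,s}(x)^p.$$

To make the rates explicit, let $\delta_n(x)$ be the unique positive solution of

$$n\,\delta^{2s}\Big(\int_{Q(x,\delta)}(1-\alpha)^2+\delta^{2\beta+d}\Big)=1.\tag{1.6}$$

Without its last term, this is the balance equation familiar from regression with a degenerate design [9, 21]. Call $w$ *regular* with constant $c_1>0$ if every cube $Q=Q(x,\delta)$ with $\delta\le1$ has a subset of measure at least $c_1|Q|$ on which $w^2\ge c_1|Q|^{-1}\int_Qw^2$.

**Corollary 1.1.** *(i) If $s\le1$, then $\rho_n(x)\sim\delta_n(x)^s$ for every Borel profile. The same holds for all $s>0$ if $w$ is regular, with constants depending also on $c_1$.*

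*Assume now (T1)–(T3).*

*(ii) Uniformly over constant profiles $\alpha\in[\frac12,1]$,*

$$R_{n,p}\sim\min\Big\{\big(n(1-\alpha)^2\big)^{-\frac s{2s+d}},\ n^{-\frac s{2s+2\beta+d}}\Big\}.$$

*(iii) Let $1-\alpha(x)\sim\min\{1,\operatorname{dist}(x,\Gamma)^\gamma\}$, where $\gamma>0$ and $\Gamma$ is a linear subspace of codimension $j\ge1$. Put $p_*:=j(2s+d)/(2\gamma s)$. Then $R_{n,p}\sim n^{-\vartheta}$ for $p\ne p_*$, where*

$$\vartheta:=\begin{cases}\dfrac s{2s+d},&p<p_*;\\[2mm]\dfrac{s+j/p}{2s+2\gamma+d},&p>p_*,\ \gamma\le\beta;\\[2mm]\dfrac{s+j\beta/(\gamma p)}{2s+2\beta+d},&p>p_*,\ \gamma>\beta.\end{cases}$$

*For $p=p_*$, $\ R_{n,p}\sim n^{-s/(2s+d)}(\ln n)^{1/p}$.*

The last theorem shows that (T1) cannot be dropped. In each of its cases $|g^{ft}(\xi)|=(1+\xi^2)^{-\beta/2}$ exactly.

**Theorem 1.4.** *Let $d=1$ and $s,M>0$.*

*(i) If $g(x)=\frac12e^{-|x-2|}$ (so $\beta=2$) and $\alpha=I_{[-1,1]}$, then $f$ is not identifiable in $H^s(M)$.*

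*(ii) If $g(x)=xe^{-x}I_{\{x>0\}}$ (so $\beta=2$) and $\alpha\equiv1-n^{-1/(s+3)}$, then $R_n(0)\gtrsim n^{-s/(2s+6)}$ for large $n$. This is slower than the deconvolution rate $n^{-s/(2s+5)}$.*

*(iii) If $g^{ft}(\xi)=(1+\xi^2)^{-2}$ and $\rho_n$ is defined with $\beta=4$, then there are profiles $\alpha_n$ and a number $\kappa>0$ such that $R_n(0)\gtrsim n^\kappa\rho_n(0)$ for large $n$.*

**Remark 1.1.** *Under (T1) and (T2), Theorem 1.1 and (1.4) show that $f\in H^s(M)$ is identifiable for every profile, and that no profile gives a rate slower than the deconvolution rate. This does not follow by adding noise to the clean observations, since they cannot be recognized. By Theorem 1.4 (i) and (ii), both assertions are false for other noises of the same smoothness.*

**Remark 1.2.** *For fixed constant $\alpha$, Corollary 1.1 (ii) gives the exponents of Refs. [4, 16] on Hölder balls. It also locates their jump at $\alpha=1$: the clean observations improve the rate exactly when $1-\alpha\gg n^{-\beta/(2s+2\beta+d)}$. Those papers cover inhomogeneous smoothness and $\beta>2$ for constant profiles, which we do not.*

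## 2. Two propositions

Proposition 2.1 is a stability estimate for $A$ and yields the upper bounds. Proposition 2.2 supplies the hypotheses for the lower bounds. Conditions (T1) and (T2) are assumed throughout this section.

Write $T_tv:=\mu_t*v$, which is a strongly continuous semigroup on $L^1$. We use two standard facts [20, Theorems 8.1 and 31.5]. First, there are a vector $\eta_0$, a nonnegative definite matrix $\Sigma$ and a Lévy measure $\Pi$ with

$$\Psi(\xi)=i\eta_0\cdot\xi+\xi^\top\Sigma\xi+\int\big(1-e^{-i\xi\cdot y}-i\xi\cdot y\,I_{\{|y|\le1\}}\big)\Pi(dy).$$

Second, for $k\in C_c^\infty$ one has $T_tk-k=\int_0^tT_r\mathcal Lk\,dr$, where

$$\mathcal Lk:=-\eta_0\cdot\nabla k+\operatorname{tr}(\Sigma\nabla^2k)+\int\big(k(\cdot-y)-k+y\cdot\nabla k\,I_{\{|y|\le1\}}\big)\Pi(dy).\tag{2.1}$$

Since $\mathcal Lk\in L^1\cap L^\infty$, it follows that $(T_tk-k)/t\to\mathcal Lk$ in $L^1$ and $\|T_tk-k\|_\infty\le C_kt$.

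If $m\in L^1$ and $u=g*m$, then (T1) gives

$$u=\int_0^te^{-r}T_rm\,dr+e^{-t}T_tu.\tag{2.2}$$

Hence $(T_tu-u)/t\to u-m$ in $L^1$ as $t\to0$, and $u*\mathcal Lk=(u-m)*k$.

Parts (ii) and (iii) of the next lemma are forms of Kato's inequality [12]; see also Brezis and Strauss [3]. Put $k_r:=r^{-d}k(\cdot/r)$.

**Lemma 2.1.** *Let $k\in C_c^\infty$, $m\in L^1\cap L^\infty$, $u=g*m$ and $\tau>0$. Then*

*(i) $\|\mathcal Lk_r\|_1\le C_kr^{-\beta}$ for $0<r\le1$;*

*(ii) $\int_{\{u>\tau\}}(u-m)\le0$;*

*(iii) $\|(u-\tau)_+*\mathcal Lk\|_\infty\le2\|k\|_\infty\int_{\{u>\tau\}}(m-u)_+$.*

*Proof.* (i) By (T2), the Lévy exponent $r^\beta\Psi(\cdot/r)$ is bounded on the unit ball, uniformly in $r\le1$. Let $(\eta_r,\Sigma_r,\Pi_r)$ be its triplet and $\mathcal L_r$ the corresponding operator (2.1). Averaging its real part over the unit ball gives

$$\operatorname{tr}\Sigma_r+\int\min\{1,|y|^2\}\,\Pi_r(dy)\lesssim1.$$

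Its imaginary part then gives $|\eta_r|\lesssim1$. Therefore $\|\mathcal L_rk\|_1\le C_k$. Finally, $\mathcal Lk_r=r^{-\beta}(\mathcal L_rk)_r$.

(ii), (iii) Put $U:=(u-\tau)_+\in L^1\cap L^\infty$. Since $T_tU\ge0$ and $T_tU\ge T_tu-\tau$,

$$T_tU-U\ge I_{\{u>\tau\}}(T_tu-u).$$

The left side has integral zero. Integrating, dividing by $t$ and letting $t\to0$ proves (ii). For the same reason, $\|T_tU-U\|_1$ is twice the integral of the negative part of $T_tU-U$. Hence

$$\limsup_{t\to0}t^{-1}\|T_tU-U\|_1\le2\int_{\{u>\tau\}}(m-u)_+.$$

Now (iii) follows from $U*(T_tk-k)=(T_tU-U)*k$. □

**Proposition 2.1.** *Let $n\ge2$ be real and let $\alpha$ be any Borel profile. If $v\in L^1$, $\|v\|_{C^s}\le1$ and $n\|Av\|_2^2\le1$, then*

$$|v(x)|\lesssim\rho_{n,s}(x)\qquad\text{for all }x\in\mathbb R^d.$$

*One constant serves for all smoothness indices in a left neighbourhood of $s$.*

*Proof.* Put $b:=b_n$, $m:=\alpha v$, $u:=g*m$ and $q:=Av$. The function $u$ is continuous, and

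$$wv=q-u,\qquad u-m=q-v,\qquad b^{s+\beta}=(nb^d)^{-1/2}.\tag{2.3}$$

For $\tau>0$ define

$$E_\tau:=\{|q|>\tau/3\},\qquad a(\tau):=\sup_{\{|u|>\tau\}}|v|,$$

with $\sup\emptyset:=0$. Chebyshev's inequality gives $|E_\tau|\le9/(n\tau^2)$.

*Step 1: a balance of mass.* On $\{u>\tau\}\setminus E_\tau$ one has $wv=q-u<-2\tau/3$. Since $0\le w\le1$, this forces $v<0$ and $|v|\ge2|q|$. Thus $u-m=q-v\ge|v|/2$ on that set. On $\{u>\tau\}\cap E_\tau$ one has $u-m\ge-|v|$. By Lemma 2.1 (ii),

$$\int_{\{u>\tau\}\setminus E_\tau}|v|\le2\int_{\{u>\tau\}\cap E_\tau}|v|.$$

The same argument applies to $-v$. Adding the two inequalities gives

$$\int_{\{|u|>\tau\}}|v|\le3|E_\tau|\,a(\tau)\le\frac{27\,a(\tau)}{n\tau^2}.\tag{2.4}$$

The two pointwise bounds on $u-m$ also show that

$$\int_{\{u>\tau\}}(m-u)_+\le\frac{9\|v\|_\infty}{n\tau^2},\tag{2.5}$$

and likewise for $(-u,-m)$.

*Step 2: a global bound.* Fix $k\in C_c^\infty(Q(0,1))$ with integral one and vanishing moments of orders $1,\dots,\ell$. Then $\|v-v*k_b\|_\infty\lesssim b^s$, and by (2.3),

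$$v*k_b=q*k_b-u*\mathcal Lk_b.$$

Write $u=(u-\tau)_+-(-u-\tau)_++u_\tau$, where $|u_\tau|\le\tau$. The Cauchy–Schwarz inequality, Lemma 2.1 (i), (iii) and (2.5) yield

$$\|v\|_\infty\le C\Big(b^s+(nb^d)^{-1/2}+\tau b^{-\beta}+\frac{\|v\|_\infty}{n\tau^2b^d}\Big).$$

Take $\tau=\sqrt{2C}\,(nb^d)^{-1/2}$. The last term is then absorbed by the left side, and (2.3) gives

$$\|v\|_\infty\le C_1b^s.\tag{2.6}$$

*Step 3: the level sets of $u$ are thick.* We claim that there is $C_2$ with the following property. If $Q=Q(x,\delta)$ with $\delta\le b$, if $\tau\ge C_2b^{s+\beta}$, and if $|u(z)|>\tau$ for some $z\in Q$, then

$$|Q\cap\{|u|>\tau/8\}|\ge3^{-d-1}|Q|.\tag{2.7}$$

Indeed, let $y\in(Q-z)/3$. The points $z+y$, $z+2y$ and $z+3y$ lie in $Q$. By (T2) and (2.6),

$$|u(z+3y)-3u(z+2y)+3u(z+y)-u(z)|\le\|\Delta_y^3g\|_1\|m\|_\infty\le Cb^{s+\beta}\le\tau/8$$

when $C_2$ is large. Hence $|u(z+iy)|>\tau/8$ for some $i\in\{1,2,3\}$. One value of $i$ works on a set of $y$ of measure at least $3^{-d-1}|Q|$. The map $y\mapsto z+iy$ does not decrease measure, so (2.7) follows.

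*Step 4: $v$ is small wherever $u$ is large.* We show that

$$a(\tau)\lesssim(n\tau^2)^{-s/d}\qquad\text{for all }\tau>0.\tag{2.8}$$

Put $\eta(\tau):=\Lambda(n\tau^2)^{-1/d}$ and $F(\tau):=a(\tau)/\eta(\tau)^s$. Here $\Lambda$ is a constant with

$$\Lambda^{d/2}\ge C_2,\qquad1728\,C_*\Lambda^{-d}\,8^{2s/d}\le\tfrac12.$$

If $\eta(\tau)>b$, then $F(\tau)\le C_1$ by (2.6).

If $\eta(\tau)\le b$, then $\tau\ge\Lambda^{d/2}(nb^d)^{-1/2}\ge C_2b^{s+\beta}$. Let $|u(z)|>\tau$, and apply (2.7) to $Q(z,\eta(\tau))$. Lemma 1.1 (i) and (2.4) at level $\tau/8$ give

$$|v(z)|\le C_*\Big(\eta(\tau)^{-d}\int_{\{|u|>\tau/8\}}|v|+\eta(\tau)^s\Big)\le C_*\big(1728\,\Lambda^{-d}a(\tau/8)+\eta(\tau)^s\big).$$

Since $\eta(\tau/8)=8^{2/d}\eta(\tau)$, this means $F(\tau)\le\frac12F(\tau/8)+C_*$. After finitely many iterations one reaches a level at which $\eta>b$. Therefore $F\le C_1+2C_*$ everywhere, which proves (2.8).

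*Step 5: localization.* We may assume $v(x)\ne0$. By (2.8), there is $C_3$ such that

$$a\big(C_2(n\delta^d)^{-1/2}/8\big)\le C_3\delta^s\qquad\text{for all }\delta>0.$$

Fix $\Lambda_1>\max\{C_1,C_*(C_3+1)\}$. The function $\delta\mapsto\delta^{-s}\sup_{Q(x,\delta)}|v|$ is continuous, tends to infinity at $0$, and is at most $C_1$ at $b$. So there is $\delta\le b$ such that $Q:=Q(x,\delta)$ satisfies

$$\sup_Q|v|=\Lambda_1\delta^s.\tag{2.9}$$

Put $\tau:=C_2(n\delta^d)^{-1/2}\ge C_2b^{s+\beta}$. Suppose that $|u|>\tau$ somewhere in $Q$. By (2.7), $|v|\le a(\tau/8)\le C_3\delta^s$ on a subset of $Q$ of relative measure at least $3^{-d-1}$. Lemma 1.1 (i) then gives $\sup_Q|v|\le C_*(C_3+1)\delta^s$, contradicting (2.9).

Hence $|u|\le\tau$ on $Q$, and by (2.3),

$$\|wv\|_{L^2(Q)}\le\|q\|_2+\tau|Q|^{1/2}\lesssim n^{-1/2}.$$

Fix $\chi\in C_c^\infty(Q(0,1))$ with $\chi(0)=1$. By (2.9) and Lemma 1.1 (ii), a fixed multiple of $\chi((\cdot-x)/\delta)v$ is admissible in (1.3). Thus $|v(x)|\lesssim\rho_n(x)$.

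All constants above stay bounded when $s$ varies in a small left neighbourhood, since $\ell$ does not change there. □

The next lemma controls a $\chi^2$-distance far from the perturbation. It needs no assumption on the tails of $g$.

**Lemma 2.2.** *Let $m_0\ge0$ be integrable, and let $m$ be supported in $D_1$ with $|m|\le C'm_0$ for some $C'$. Put $F:=(g*m)^2/(g*m_0)$, with $0/0:=0$. Then $\int F\lesssim\int_{D_2}F$.*

*Proof.* Both $F$ and $G:=m^2/m_0$ are integrable. Apply (2.2) to $m$ and to $m_0$. The Cauchy–Schwarz inequality gives

$$F\le\int_0^te^{-r}T_rG\,dr+e^{-t}T_tF.$$

Take a smooth $\zeta$ with $0\le\zeta\le1$, $\zeta=0$ on $D_1$ and $\zeta=1$ outside $D_2$. Put $\zeta_t(z):=\int\zeta(z+y)\mu_t(dy)$. Since $1-\zeta\in C_c^\infty$, one has $\|\zeta_t-\zeta\|_\infty\le Ct$. Also $\zeta_t\le1$, so $\zeta_t\le\zeta+Ct\,I_{D_2}$.

Multiply the inequality for $F$ by $\zeta$ and integrate. As $G\zeta=0$,

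$$(1-e^{-t})\int F\zeta\le Ct^2\int G+Ct\int_{D_2}F.$$

Dividing by $t$ and letting $t\to0$ gives $\int F\zeta\le C\int_{D_2}F$, which suffices. □

**Proposition 2.2.** *Assume also (T3). There is $f_0\in H^s(M/2)$, with $f_0\gtrsim1$ on $D_1$, which has the following property. For each $n\ge2$ and $x\in D$ there are $\delta_x\in(0,b_n]$ and a function $v_x$ supported in $Q(x,\delta_x)$ such that*

*(a) $\|v_x\|_{C^s}\lesssim1$ and $\int v_x=0$;*

*(b) $\frac12\rho_n(x)\le|v_x(x)|\lesssim\delta_x^s$ and $\int_D|v_x|^p\gtrsim\delta_x^{sp+d}$;*

*(c) $\int(Av_x)^2/Af_0\lesssim n^{-1}$.*

*Proof.* Choose $R\ge2$ so large that $g$ has mass at most $c_0/2$ outside $[2-R,R-2]^d$. By dilating a smooth positive density, we obtain $f_0\in H^s(M/2)$ with $f_0\gtrsim1$ on $D_R$. Then (T3) gives

$$Af_0\ge g*(\alpha f_0)\gtrsim1\quad\text{on }D_2.\tag{2.10}$$

Take $v$ admissible in (1.3) with $|v(x)|\ge\rho_n(x)/2$. Since $\|v\|_\infty\lesssim b_n^s$, the argument for (2.9) gives a constant $\Lambda\ge2C_*$ and $\delta=\delta_x\le b_n$ with $\sup_Q|v|=\Lambda\delta^s$, where $Q:=Q(x,\delta)$. By Lemma 1.1 (i),

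$$|Q|^{-1}\int_S|v|\ge\delta^s\qquad\text{whenever }S\subset Q,\ |S|\ge4^{-d}|Q|.\tag{2.11}$$

Let $V:=\delta^{-s}v(x+\delta\,\cdot)$, which has bounded $C^s$ norm on $Q(0,1)$. By (2.11), $|V(y_0)|\ge1$ at some $y_0\in Q(0,\frac78)\setminus Q(0,\frac58)$. Hence $V$ has constant sign and $|V|\ge\frac12$ on $Q(y_0,c)$, for a constant $c\le\frac18$.

Let $\chi_1\ge0$ be a translate of a fixed nonzero smooth bump, supported in $Q(y_0,c)$. Fix $\chi_0\in C_c^\infty(Q(0,1))$ equal to one on $Q(0,\frac12)$. The form $(P,P')\mapsto\int\chi_1VPP'$ is uniformly definite on affine functions. So there is an affine $P$ with bounded coefficients such that $\chi:=\chi_0-\chi_1P$ satisfies $\int\chi VP'=0$ for every affine $P'$.

Put $v_x:=\chi((\cdot-x)/\delta)v$. Its moments of orders $0$ and $1$ vanish, $|v_x|\lesssim|v|$, and $v_x=v$ on $Q(x,\delta/2)$. Lemma 1.1 (ii) gives (a). Applying (2.11) to $S=Q(x,\delta/2)\cap D$ and using Hölder's inequality gives (b).

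For (c), take $y=\pi\xi/|\xi|^2$ in (T2) to obtain $|g^{ft}(\xi)|\lesssim|\xi|^{-\beta}$. The vanishing moments give $|v_x^{ft}(\xi)|\lesssim(\delta|\xi|)^2\|v_x\|_1$. Therefore

$$\|g*v_x\|_2^2\lesssim\delta^{2\beta}\|v_x\|_2^2+\|v_x\|_1^2\int_{|\xi|\le1/\delta}|\xi|^{-2\beta}(\delta|\xi|)^4d\xi\lesssim\delta^{2s+2\beta+d}\le n^{-1}.$$

Also $\|wv_x\|_2^2\lesssim n^{-1}$. Since $g*(\alpha v_x)=g*v_x-g*(wv_x)$, it follows that $\|g*(\alpha v_x)\|_2^2\lesssim n^{-1}$. Now use (2.10) and Lemma 2.2 with $m=\alpha v_x$ and $m_0=\alpha f_0$:

$$\int\frac{(Av_x)^2}{Af_0}\lesssim\|wv_x\|_2^2+\int_{D_2}\frac{(g*(\alpha v_x))^2}{g*(\alpha f_0)}\lesssim n^{-1}.\qquad\square$$

## 3. Proofs

We now derive the results of Section 1.1 from the two propositions.

*Proof of Theorem 1.1.* Let $\nu\ge2$ and $\mathcal V:=C^s\cap L^1$, with the norm $\|\cdot\|_{C^s}$. By Proposition 2.1 and homogeneity,

$$|v(x)|\le C\rho_{\nu,s}(x)\max\{\|v\|_{C^s},\sqrt\nu\,\|Av\|_2\},\qquad v\in\mathcal V.$$

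Extend the functional $(v,Av)\mapsto v(x)$ to $\mathcal V\times L^2$ by the Hahn–Banach theorem. This gives $\lambda\in\mathcal V^*$ and $\phi\in L^2$ with

$$v(x)=\lambda(v)+\langle\phi,Av\rangle,\qquad\|\lambda\|+\nu^{-1/2}\|\phi\|_2\le C\rho_{\nu,s}(x).$$

Here $\|\lambda\|=B_s(x,\phi)$. Hence, by (1.5),

$$r_{N,s}(x)\lesssim\sqrt{\nu/N}\,\rho_{\nu,s}(x)\qquad\text{for }N\le\nu.\tag{3.1}$$

Let $f\in H^s(M)$, so that $Af\le2M$. Each block average has bias at most $MB_s(x,\phi_x)$ and variance at most $2M\|\phi_x\|_2^2/N$. Its mean squared error is thus at most $(M+1)^2r_{N,s}(x)^2$.

If the median is far from $f(x)$, then so are at least $K/2$ of the independent block averages. Chebyshev's inequality gives

$$P\big\{|\widehat f_s(x)-f(x)|>t(M+1)r_{N,s}(x)\big\}\le(2/t)^K,\qquad t\ge2.\tag{3.2}$$

Since $K>p$, integration in $t$ gives $E|\widehat f_s(x)-f(x)|^p\lesssim r_{N,s}(x)^p$. It remains to apply (3.1) with $\nu=n$. □

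*Proof of Theorem 1.2.* The upper bounds follow from Theorem 1.1 and Fubini's theorem. For the lower bounds we use the arguments of Le Cam and Assouad [22, Chapter 2].

For a small constant $c>0$, Proposition 2.2 shows that $f_0$ and $f_0+cv_x$ belong to $H^s(M)$. The $\chi^2$-distance between the corresponding laws of $Z$ is $\lesssim c^2/n$. So the laws of the sample are within $\frac12$ in total variation, and $R_n(x)\gtrsim|v_x(x)|\gtrsim\rho_n(x)$.

Next apply Vitali's covering lemma to the cubes $Q(x,\delta_x)$, $x\in D$. It gives countably many disjoint cubes $Q_i=Q(x_i,\delta_{x_i})$ such that each $x\in D$ lies in some $Q(x_i,5\delta_{x_i})$ with $\delta_{x_i}\ge\delta_x/2$. By (b),

$$\int_D\rho_n^p\lesssim\sum_i\delta_{x_i}^{sp+d}\lesssim\sum_i\int_D|v_{x_i}|^p.\tag{3.3}$$

At the cost of a factor $2$, we may keep finitely many indices.

Put $f_\omega:=f_0+c\sum_i\omega_iv_{x_i}$ with $\omega_i\in\{0,1\}$. The supports of the $v_{x_i}$ are disjoint, so $f_\omega\in H^s(M)$ and $f_\omega\ge f_0/2$ for small $c$. In particular $Af_\omega\ge Af_0/2$. If $\omega$ and $\omega'$ differ only in the $i$th coordinate, then by (c) the laws of the sample are within $\frac12$ in total variation. For any estimator $\widehat f$, therefore,

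$$E_\omega\int_{Q_i\cap D}|\widehat f-f_\omega|^p+E_{\omega'}\int_{Q_i\cap D}|\widehat f-f_{\omega'}|^p\ge2^{-p}c^p\int_D|v_{x_i}|^p.$$

Average over $\omega$, sum over $i$ and use (3.3). □

*Proof of Theorem 1.3.* Let $f\in H^s(M)$. Then $f\in H^{s'}((d+2)M)$ for all $s'\le s$. By (3.2) with $t=6$, all the intervals $J_{s'}(x)$ with $s'\in\mathcal H$, $s'\le s$, contain $f(x)$, except on an event of probability at most $\bar s\,n^{-p}\ln n$.

On the exceptional event the error is at most $M$, and by (1.4) its contribution is negligible. Outside it, $|\widetilde f_n(x)-f(x)|\lesssim r_{N,s'}(x)$ for each such $s'$.

Choose $s'\in\mathcal H$ with $1/\ln n\le s-s'\le2/\ln n$, and put $\nu:=n/\ln n$. For large $n$ we have $\lceil s'\rceil=\lceil s\rceil$, $N\le\nu$ and $N\sim\nu$. By (3.1) and the uniformity in Proposition 2.1, $r_{N,s'}(x)\lesssim\rho_{\nu,s'}(x)$.

It remains to compare $\rho_{\nu,s'}$ with $\rho_{\nu,s}$. Since $s-s'\ge1/\ln n$, we have $b_{\nu,s'}\le(1-c)b_{\nu,s}$ for a constant $c>0$. Let $v$ be admissible for $\rho_{\nu,s'}(x)$. Take a smooth density $k$ supported in $Q(0,1)$, and $r=n^{-C}$ with $C$ a large constant. Then $v*k_r$ is supported in $Q(x,b_{\nu,s})$, and

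$$\|v*k_r\|_{C^s}\lesssim r^{s'-s}\le e^{2C},\qquad\|v*k_r-v\|_\infty\lesssim r^{\min\{s',1\}}\le n^{-1}.$$

So a fixed multiple of $v*k_r$ is admissible for $\rho_{\nu,s}(x)$. Hence $\rho_{\nu,s'}(x)\lesssim\rho_{\nu,s}(x)+n^{-1}\lesssim\rho_{\nu,s}(x)$. □

*Proof of Corollary 1.1.* (i) Put $\delta:=\delta_n(x)\le b_n$ and $Q:=Q(x,\delta)$. A bump of height $c\delta^s$ supported in $Q$ is admissible in (1.3), so $\rho_n(x)\gtrsim\delta^s$.

Conversely, let $v$ be admissible. If $n\delta^{2s+2\beta+d}\ge\frac12$, then $|v(x)|\lesssim b_n^s\lesssim\delta^s$. Otherwise $n\int_Qw^2\ge\frac12\delta^{-2s}$, and hence

$$\int_Qw^2v^2\le2\delta^{2s}\int_Qw^2.$$

For $s\le1$ this gives $\inf_Q|v|\le\sqrt2\,\delta^s$, so $|v(x)|\lesssim\delta^s$. For regular $w$ it gives $\int_Sv^2\le2c_1^{-1}\delta^{2s}|Q|$ on a set $S\subset Q$ with $|S|\ge c_1|Q|$, and Lemma 1.1 (i) applies.

(ii) A constant $w$ is regular. Solve (1.6) and apply Theorem 1.2.

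(iii) This $w$ is regular. For $x\in D$ and $t:=\operatorname{dist}(x,\Gamma)$, one has $\int_{Q(x,\delta)}w^2\sim\delta^d(t+\delta)^{2\gamma}$. Put $\gamma':=\min\{\gamma,\beta\}$ and $\bar\delta:=n^{-1/(2s+2\gamma'+d)}$. Then

$$\delta_n(x)\sim\min\big\{\bar\delta,\ (nt^{2\gamma})^{-1/(2s+d)}\big\},$$

and the two expressions agree at $t_n:=\bar\delta^{\gamma'/\gamma}$. By Theorem 1.2,

$$R_{n,p}^p\sim\bar\delta^{sp}t_n^j+n^{-\frac{sp}{2s+d}}\int_{t_n}^1t^{\,j-1-jp/p_*}dt.$$

For $p<p_*$ the sum has order $n^{-sp/(2s+d)}$. For $p=p_*$ it has an additional factor $\ln n$. For $p>p_*$ it has order $\bar\delta^{\,sp+j\gamma'/\gamma}$. □

*Proof of Theorem 1.4.* Fix $f_0\in H^s(M/2)$ with $f_0\gtrsim1$ on $[-3,3]$, and let $c>0$ be a small constant. In each case we construct $v$ supported in $[-3,3]$ with $\int v=0$ and $\|v\|_{C^s}\lesssim c$. Then $f_0+v\in H^s(M)$. If moreover

$$n\int(Av)^2/Af_0\lesssim c^2,\tag{3.4}$$

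then $R_n(0)\gtrsim|v(0)|$, as in the proof of Theorem 1.2.

(i) Take a nonzero $U\in C_c^\infty(-1,1)$ and put $v:=c\big(U-U''-U(\cdot-2)\big)$. Then $g*(\alpha v)=cU(\cdot-2)=-wv$. Thus $Av=0$, although $v\ne0$.

(ii) Put $t:=n^{1/(2s+6)}$, so that $w=t^{-2}$. Let $V(x):=\chi(x)\sin(tx)$, where $\chi\in C_c^\infty(-1,1)$ equals one near $0$. Define

$$U:=ct^{-s-3}V',\qquad v:=U+2U'+U''.$$

Then $\int v=0$, $\|v\|_{C^s}\lesssim c$ and $|v(0)|\gtrsim ct^{-s}$. Since $g^{ft}(\xi)=(1+i\xi)^{-2}$, one has $g*v=U$. Consequently

$$Av=ct^{-s-3}\big[V+t^{-2}(2V'+V'')\big]'.$$

Because $V+t^{-2}V''=t^{-2}\big(2t\chi'\cos(tx)+\chi''\sin(tx)\big)$, the derivative of the bracket is bounded. So $|Av|\lesssim cn^{-1/2}$, and $Av$ is supported in $[-1,1]$, where $Af_0\gtrsim1$. This proves (3.4).

(iii) Put

$$\eta:=n^{-1/(2s+9)},\qquad\delta:=\eta^{(s+3)/(s+1)},\qquad\lambda:=c\eta^{s+3}=c\delta^{s+1}.$$

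The even function

$$F(x):=(1-\tanh1-|x|+\tanh|x|)\cosh x$$

is positive on $(-1,1)$ and has simple zeros at $\pm1$. It solves $(1-\partial^2)^2F=0$ on each half-line. Near $0$ it equals a smooth function minus $|x|^3/3$, up to terms of order $|x|^5$.

Let $k$ be an even smooth density supported in $(-1,1)$ with $k(0)>0$, and put $G:=F*k_\delta$. The properties of $F$ give $(1-\partial^2)^2G=-4k_\delta$. For large $n$, there is $x_0\in(\frac34,\frac54)$ such that $G>0$ on $(-x_0,x_0)$ and $G(\pm x_0)=0$. Define the profile by

$$w:=\frac G{G+4k_\delta}\ \text{ on }(-x_0,x_0),\qquad w:=0\ \text{ elsewhere}.$$

Let $\chi$ be smooth, equal to one on $[-x_0,x_0]$ and zero for $|x|\ge x_0+\eta$, with $|\chi^{(i)}|\lesssim\eta^{-i}$. Put

$$u:=\lambda\chi G,\qquad m:=(1-\partial^2)^2u,\qquad v:=m-u.$$

Then $u=g*m$, so $\int v=0$. On $[-x_0,x_0]$ one has $m=-4\lambda k_\delta$. On $x_0\le|x|\le x_0+\eta$ one has $|u^{(i)}|\lesssim\lambda\eta^{1-i}$. Therefore

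$$\|v\|_{C^s}\le2\|m\|_{C^s}\lesssim\lambda\delta^{-1-s}+\lambda\eta^{-3-s}=2c,\qquad|v(0)|\ge4\lambda k_\delta(0)\gtrsim c\delta^s.$$

Let $u_1:=uI_{\{|x|\ge x_0\}}$. By construction $wv=u_1-u$ and $\alpha v=m-u_1$. Hence

$$Av=u_1-g*u_1,\qquad\|u_1\|_2^2\lesssim\lambda^2\eta^3=c^2/n.$$

Now $Af_0\ge g*(\alpha f_0)$, and the latter is $\gtrsim1$ on $[-2,2]$. By the Cauchy–Schwarz inequality,

$$\int\frac{(g*u_1)^2}{g*(\alpha f_0)}\le\int\frac{u_1^2}{\alpha f_0}\lesssim\frac{c^2}n.$$

Thus (3.4) holds and $R_n(0)\gtrsim\delta^s$.

On the other hand, $w\gtrsim\delta$ on $[-\frac12,\frac12]$. Corollary 1.1 (i) is valid for every $\beta>0$, and comparison with a constant profile gives $\rho_n(0)\lesssim(n\delta^2)^{-s/(2s+1)}$. Consequently

$$\frac{R_n(0)}{\rho_n(0)}\gtrsim\big(n\delta^{2s+3}\big)^{\frac s{2s+1}}=n^\kappa,\qquad\kappa=\frac{2s^2}{(s+1)(2s+1)(2s+9)}.\qquad\square$$

## 4. Conclusions

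We have studied the convolution structure model when the contamination probability is a known Borel function of the unobserved value. For geometrically infinitely divisible noise satisfying (T2), the risks on Hölder balls are bounded in terms of the local quantity (1.3), uniformly over all profiles. Under (T3) these bounds are the minimax rates, both at a point and in $L^p(D)$. A data-driven estimator attains them with $n/\ln n$ in place of $n$.

Without (T1), unlabelled clean observations can slow the rate or destroy identifiability, and the local formula can fail by a power of $n$. Sharp rates for such noises, Besov balls with inhomogeneous smoothness, and the efficient computation of the kernels in (1.5) are not treated here.
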